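# A Short Convergence Analysis of a Bundle-Type Quasi-Newton Method for Lower-C² Functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give short, self-contained proofs of the two convergence theorems of Tang, Chen, Jian and Liu for their bundle-type quasi-Newton method. Global convergence, meaning that some accumulation point is stationary, is derived from one identity for the aggregate cut, with no theory of proximal mappings. As in the original paper, the objective is lower-$C^2$ near a compact level set, the inverse quasi-Newton matrices are bounded, and the convexification parameter reaches a threshold. We make explicit a condition that the original proof also uses: the threshold must refer to a compact set that contains the bundle points and near which the objective is locally Lipschitz. An example shows that this condition cannot be omitted. Superlinear convergence is proved under the original convergence, semismoothness and matrix hypotheses, with a weaker accuracy condition. The original accuracy condition turns out never to hold.

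**Key words:** *nonconvex nonsmooth optimization, proximal bundle method, aggregate cut, global convergence, superlinear convergence*

**Mathematics Subject Classification:** *90C26, 90C53, 65K05*

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),\tag{1.1}$$

where $f$ need be neither convex nor smooth, and an oracle returns its value and one subgradient at any point.

Bundle methods replace $f$ by a model assembled from such data. For convex $f$, their analysis rests on the aggregate cut; see Kiwiel [9] and Correa and Lemaréchal [3]. Hare and Sagastizábal [6, 7] treated lower-$C^2$ functions by modelling $f+\frac\eta2\|\cdot-x\|^2$, where $x$ is the prox-center and $\eta$ is adjusted during the run. Inexact oracles are covered in [8]. Rates and complexity bounds for weakly convex functions appear in [1, 10, 11], for methods without a quasi-Newton step.

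Tang, Chen, Jian and Liu [14] combined the method of [7] with the quasi-Newton step of Chen and Fukushima [2]. Their main results are global convergence [14, Theorem 4.6] and superlinear convergence [14, Theorem 5.5]. We know of no other proofs of these results. Their global argument uses regularity of the proximal mapping, several lemmas from [7], and the theorem of [6] that null steps converge to an exact proximal point. Their local argument passes through strong convexity of the Moreau envelope.

None of these tools is needed. We write the cuts as concave quadratics, the usual minorants of a weakly convex function (see [4, Lemma 2.1]). In this form they do not depend on the prox-center, and the aggregate cut satisfies the identity (4.1). The global proof evaluates this identity three times:

- at the prox-center, to bound the step by the predicted decrease $\delta$;
- at an arbitrary point, to show that $\delta\to0$ implies stationarity;
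- at the next candidate point, to obtain $\delta_{\ell+1}\le m_1\delta_\ell+o(1)$ along null steps, where $m_1<1$.

Serious steps then require only uniform continuity. The aggregate identity and its use to compare consecutive subproblems are classical [3, 9], and also underlie [6, 8]. Our local proof is the Newton-type estimate of [5, 12], with an induction on the unit-step test as in [2, 14]. The contribution here is the reduction of both theorems to these elements.

Two points in [14] need attention. First, its proofs take all bundle points to lie in the level set $\Gamma$, which the algorithm does not guarantee. We therefore name a set $D$ containing these points. The case $D=\Gamma$ is the setting of [14], and for locally Lipschitz $f$ a larger $D$ serves for every run. Without such a condition the global theorem is false. Second, the accuracy hypothesis of [14, Theorem 5.5] cannot be satisfied. We prove its conclusion from a weaker hypothesis, so our proof does not rely on this defect.

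Sections 2 and 3 give the preliminaries and the algorithm. Sections 4 and 5 prove global and superlinear convergence. Section 6 contains the counterexample, on which the proofs do not depend, and Section 7 concludes. All norms are Euclidean.

## 2 Preliminaries

We write $\partial f$ for the limiting subdifferential [13, Definition 8.3], and call $x$ *stationary* if $0\in\partial f(x)$. A finite function is *lower-$C^2$* on an open set if each point of that set has a neighborhood on which $f+\frac\eta2\|\cdot\|^2$ is convex for some $\eta>0$ [13, Theorem 10.33]. Such a function is locally Lipschitz on that set.

The following is [14, Assumption 2.4], together with the lower semicontinuity implicit there. It is in force throughout.

**Assumption 2.1.** The function $f:\mathbb R^n\to\mathbb R$ is lower semicontinuous. For the starting point $\bar x^0$ and the parameter $M_0>0$, it is lower-$C^2$ on a bounded open set $V$ containing

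$$\Gamma:=\{x: f(x)\le f(\bar x^0)+M_0\}.$$

Thus $\Gamma$ is compact, $f$ is bounded below, and $f$ is uniformly continuous on a neighborhood of $\Gamma$.

**Lemma 2.2.** *Let $D\supseteq\Gamma$ be a compact set such that $f$ is Lipschitz near each of its points; for instance, $D=\Gamma$. There are $L_D,\bar\eta>0$ such that, for all $y\in D$ and $g\in\partial f(y)$, we have $\|g\|\le L_D$ and*

$$f(y)+\langle g,w-y\rangle-\tfrac{\bar\eta}2\|w-y\|^2\le f(w)\qquad\text{for all }w\in\Gamma.\tag{2.1}$$

*Proof.* Local Lipschitz constants bound subgradients, so compactness gives $L_D$. Cover $\Gamma$ by finitely many open balls on which $f+\frac{\eta_1}2\|\cdot\|^2$ is convex, with a common $\eta_1>0$. Choose $r>0$ so that every ball of radius $r$ centered in $\Gamma$ lies in one of them. If $\|w-y\|<r$, the convex subgradient inequality gives (2.1) with $\eta_1$. For the remaining pairs, $f(y)+\langle g,w-y\rangle-f(w)$ is at most some constant $C$. Take $\bar\eta=\max\{\eta_1,2C/r^2\}$. □

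Any $\bar\eta$ satisfying (2.1) is called a *threshold for $D$*. For $D=\Gamma$, (2.1) is the subgradient inequality for the convexified function on $\Gamma$. This is the sense in which [14] uses "convex on $\Gamma$", as $\Gamma$ itself need not be convex.

## 3 Algorithm Description

We restate the algorithm of [14], with stopping tolerance zero as in its convergence analysis. Only the notation changes; see Remark 3.1.

### 3.1 Bundle of concave cuts

The method maintains a prox-center $x$ and parameters $\eta\ge0$ and $\rho>0$. Put

$$R:=\eta+\rho,\qquad \mu:=\tfrac12(R+\rho)=\rho+\tfrac\eta2 .$$

If the oracle returns $g\in\partial f(z)$, the *cut at $z$* is

$$q(w)=f(z)+\langle g,w-z\rangle-\tfrac\eta2\|w-z\|^2,\tag{3.1}$$

always taken with the current $\eta$. Convex combinations of such functions are also called cuts. A *bundle* is a finite family of cuts $q_i$, and its *model* is $\varphi:=\max_iq_i$. The candidate point and the predicted decrease are

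$$y:=\operatorname*{argmin}_w\big\{\varphi(w)+\tfrac R2\|w-x\|^2\big\},\qquad \delta:=f(x)-\varphi(y).\tag{3.2}$$

The objective in (3.2) is a maximum of quadratics with Hessian $\rho I$. Hence $y$ is unique, and there are convex multipliers $\lambda_i$, supported on the cuts active at $y$, with $\sum_i\lambda_i\nabla q_i(y)+R(y-x)=0$. The *aggregate cut* is $\bar q:=\sum_i\lambda_iq_i$.

### 3.2 The quasi-Newton procedure

Fix $0<m_2<m_1<1$ and $c,\gamma\in(0,1)$. Given the center $x^k$ and a successful candidate $p^k$, set

$$G_k:=R(x^k-p^k),\qquad d^k:=-(B_k^{-1}-R^{-1}I)G_k .$$

Here $B_0=(1+R)I$, and $B_k$ is the BFGS update of $B_{k-1}$ for $s=x^k-x^{k-1}$ and $t=G_k-G_{k-1}$. The update is skipped if $\langle s,t\rangle\le0$, so every $B_k$ is positive definite.

Put $\beta_1:=\|G_0\|$. An index $k\ge1$ is *accepted* if

$$\|G_k\|\le c\beta_k\quad\text{and}\quad p^k+d^k\in\Gamma.\tag{3.3}$$

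In that case set $\tau_k:=1$ and $\beta_{k+1}:=\|G_k\|$. For any other $k$, keep $\beta$ unchanged and let $\tau_k$ be the largest $\tau\in\{1,\gamma,\gamma^2,\dots\}$ with

$$f(p^k+\tau d^k)\le f(x^k)-\tau m_2\mu\|p^k-x^k\|^2.\tag{3.4}$$

In both cases $x^{k+1}:=p^k+\tau_kd^k$.

### 3.3 The algorithm

**Algorithm 1** ([14]).

**Step 0.** Choose $\Theta>1$ and $\rho_0>0$. Set $k=0$, $x^0=\bar x^0$, $\eta=0$ and $\rho=\rho_0$. The bundle consists of the cut at $x^0$.

**Step 1.** Compute $y$ and $\delta$ from (3.2) with $x=x^k$. Stop if $\delta=0$.

**Step 2.** If $f(y)>f(x)+M_0$, *restart*: multiply $\rho$ by $\Theta$, keep only the cut at $x$, set $x^0=x$ and $k=0$, and go to Step 1.

**Step 3.** If $f(y)\le f(x)-m_1\delta$, make a *serious step*: set $p^k=y$, compute $x^{k+1}$ as in Section 3.2, and increase $k$ by one. Otherwise make a *null step*, which leaves the center unchanged.

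**Step 4.** Form a new bundle containing the cut at $x^k$ and either $\bar q$ or all $q_i$ with $\lambda_i>0$. After a null step, include the cut at $y$ as well. Other old cuts may be kept.

**Step 5.** Let $\tilde\eta$ be the least nonnegative value of $\eta$ for which every cut in the bundle satisfies $q(x^k)\le f(x^k)$. If $\tilde\eta>\eta$, set $\eta=\Theta\tilde\eta$. Go to Step 1.

**Remark 3.1.** A bundle element $(\alpha,g,\triangle,e)$ of [14] represents the cut

$$q(w)=f(x)-\alpha-\eta e+\langle g+\eta\triangle,w-x\rangle-\tfrac\eta2\|w-x\|^2 .$$

For oracle data this expands to (3.1). It respects convex combinations, and the bundle update of [14] rewrites the same $q$ around a new center. The model of [14] is therefore $\varphi+\frac\eta2\|\cdot-x\|^2$, which gives the same $y$ and $\delta$. Since $q(x)=f(x)-\alpha-\eta e$, and $e=0$ forces $\alpha=0$, the number $\tilde\eta$ exists and equals the bound in [14, (3.13)]. Our $p^k$ and $G_k$ are written $p^a(x^k)$ and $G^a(x^k)$ there.

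## 4 Convergence Analysis

### 4.1 Model properties and well-definedness

Let $v$ be the optimal value in (3.2). The quadratic $\bar q+\frac R2\|\cdot-x\|^2$ has Hessian $\rho I$, and at $y$ it has value $v$ and gradient zero. Hence, for all $w$,

$$\boxed{\ \bar q(w)+\tfrac R2\|w-x\|^2=v+\tfrac\rho2\|w-y\|^2,\qquad v=f(x)-\delta+\tfrac R2\|y-x\|^2.\ }\tag{4.1}$$

The stabilization arguments in the two lemmas below follow the ideas of [7].

**Lemma 4.1.** *All centers lie in $\Gamma$, and at every iteration*

$$\mu\|y-x\|^2\le\delta,\qquad \rho\|y-x\|\le L_\Gamma.\tag{4.2}$$

*Every line search terminates, and there are only finitely many restarts.*

*Proof.* Tests (3.3) and (3.4) keep the centers in $\Gamma$. Step 5 ensures $\bar q(x)\le f(x)$, so (4.1) at $w=x$ gives the first inequality. The cut at $x$ gives $\delta\le L_\Gamma\|y-x\|+\frac\eta2\|y-x\|^2$, and the second follows. By uniform continuity, $f(y)\le f(x)+M_0$ once $\rho$ is large enough, so the restarts cease.

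At a serious step, $f(p^k)\le f(x^k)-m_2\mu\|p^k-x^k\|^2-(m_1-m_2)\delta$. Thus $p^k\in\Gamma$, and (3.4) holds for every $\tau\in(0,1]$ such that

$$f(p^k+\tau d^k)-f(p^k)\le(m_1-m_2)\delta.\tag{4.3}$$

Since $\delta>0$, this includes all small $\tau$. □

From now on we consider the run after its last restart.

**Assumption 4.2.** The set $D$ is as in Lemma 2.2 and contains the candidate points of all null steps. The number $\bar\eta$ is a threshold for $D$.

**Remark 4.3.** (a) The analysis in [14] is carried out with $D=\Gamma$. Step 2 justifies this choice when $f(x^k)\le f(\bar x^0)$ for all $k$. That inequality is used in the proof of [14, Lemma 4.1], but an accepted step can violate it; see Section 6.

(b) If $f$ is locally Lipschitz on $\mathbb R^n$, Assumption 4.2 places no restriction on the run. By (4.2), the set $D=\{z:\operatorname{dist}(z,\Gamma)\le L_\Gamma/\rho_0\}$ contains every candidate point.

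**Lemma 4.4.** *Under Assumption 4.2, whenever $\eta\ge\bar\eta$, every cut is at most $f$ on $\Gamma$. Moreover, $\eta$ changes only finitely often.*

*Proof.* The first claim follows from (2.1) by taking convex combinations. It shows that Step 5 changes $\eta$ only while $\eta<\bar\eta$. Each change makes $\eta$ positive and more than $\Theta$ times its old value. □

Let $\hat\eta$ be the final value of $\eta$. Below, $\eta,\rho,R,\mu$ have their final values.

### 4.2 Global convergence of Algorithm 1

For $D=\Gamma$, the following is [14, Theorem 4.6], supplemented by the case of finite termination.

**Theorem 4.5.** *Let Assumptions 2.1 and 4.2 hold, let $\hat\eta\ge\bar\eta$, and let $\{\|B_k^{-1}\|\}$ be bounded. If Algorithm 1 stops, its last center is stationary. Otherwise one of the following holds.*

1. *There is a last center, followed by infinitely many null steps. This center is stationary, and the candidate points converge to it.*
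2. *There are infinitely many serious steps. Along some subsequence, $G_k\to0$ and $x^k$ converges to a stationary point.*

*Proof.* By (4.1) and Lemma 4.4,

$$f(x)-\delta\le f(w)+\tfrac R2\|w-x\|^2\tag{4.4}$$

for $w\in\Gamma$. It also holds for $w\notin\Gamma$, since then $f(w)>f(x)$. If $x\to x^*$ and $\delta\to0$ along some iterations, we obtain $f(x^*)\le f(w)+\frac R2\|w-x^*\|^2$ for all $w$, so $x^*$ is stationary. The same applies when the algorithm stops with $\delta=0$. It remains to find such iterations in each case.

(1) Let $x$ be the last center. Index the null steps by $\ell$ and put $s_\ell:=\|y^{\ell+1}-y^\ell\|$. Step 4 gives $\varphi_{\ell+1}\ge\bar q_\ell$, so (4.1) at $w=y^{\ell+1}$ yields

$$v_\ell+\tfrac\rho2s_\ell^2\le v_{\ell+1}\le\varphi_{\ell+1}(x)\le f(x).$$

Thus $v_\ell$ converges and $s_\ell\to0$. The new cut at $y^\ell$ and the failed descent test give

$$f(x)-\delta_{\ell+1}=\varphi_{\ell+1}(y^{\ell+1})\ge f(y^\ell)-L_Ds_\ell-\tfrac\eta2s_\ell^2\ge f(x)-m_1\delta_\ell-o(1).$$

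So $0\le\delta_{\ell+1}\le m_1\delta_\ell+o(1)$, and $\delta_\ell\to0$ because $m_1<1$. Hence $x$ is stationary, and $y^\ell\to x$ by (4.2).

(2) Suppose that $\|p^k-x^k\|\ge\varepsilon>0$ for all large $k$. Each acceptance multiplies $\beta$ by at most $c$, while $\|G_k\|\ge R\varepsilon$. So only finitely many indices are accepted. The directions $d^k$ are bounded, and $\delta\ge\mu\varepsilon^2$ by (4.2). By uniform continuity, (4.3) then holds on an interval $(0,\bar\tau]$ independent of $k$, so $\tau_k$ is bounded away from zero. Now (3.4) gives $f(x^k)\to-\infty$, a contradiction.

Hence, along a subsequence, $p^k-x^k\to0$ and $x^k\to x^*\in\Gamma$. Along it, $G_k\to0$ and $m_1\delta\le f(x^k)-f(p^k)\to0$. So $x^*$ is stationary. □

## 5 Superlinear Convergence Rate

We keep the hypotheses of Theorem 4.5 and suppose that there are infinitely many serious steps. Each has $f(p^k)<f(x^k)$, so $G_k\ne0$.

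For $x\in\Gamma$, the function $F_x:=f+\frac R2\|\cdot-x\|^2$ attains its minimum. Every minimizer $p$ lies in $\Gamma$ and satisfies $R(x-p)\in\partial f(p)$. Conversely, for any $p\in\Gamma$ with this property, (2.1) gives $F_x(w)\ge F_x(p)+\frac{R-\bar\eta}2\|w-p\|^2$ on $\Gamma$. So the minimizer $p(x)$ is unique, and the mapping

$$G(x):=R\,(x-p(x)),\qquad x\in\Gamma,$$

vanishes at the stationary points in $\Gamma$.

As in [14], semismoothness of $G$ at $x^*$ is understood to include $x^*\in\operatorname{int}\Gamma$. We use two standard properties of a semismooth mapping [12, Section 2]: it is Lipschitz near $x^*$, and

$$\sup_{W\in\partial G(x)}\|G(x)-G(x^*)-W(x-x^*)\|=o(\|x-x^*\|)\quad\text{as }x\to x^*,\tag{5.1}$$

where $\partial G$ is Clarke's generalized Jacobian.

In [14], the accuracy of the $k$th serious step is measured by $\zeta_k:=(1-m_1)\delta$, where $\delta$ is its predicted decrease. The next estimate, which is part of [14, Lemma 5.4], is one more evaluation of (4.1).

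**Lemma 5.1.** *For all large $k$, $\ \|G_k-G(x^k)\|^2\le2R^2\zeta_k/\rho$.*

*Proof.* Write $x=x^k$. Apply (4.1) at $w=p(x)$ with Lemma 4.4, and then the descent test:

$$v+\tfrac\rho2\|p(x)-p^k\|^2\le F_x(p(x))\le F_x(p^k)\le v+\zeta_k .\qquad\square$$

The hypothesis $\zeta_k=o(\|G_k\|^2)$ of [14] therefore implies

$$\|G_k-G(x^k)\|=o(\|G_k\|).\tag{5.2}$$

The following theorem is [14, Theorem 5.5] with that hypothesis weakened to (5.2), and with $\hat\eta>\bar\eta$ weakened to $\hat\eta\ge\bar\eta$.

**Theorem 5.2.** *Under the hypotheses of Theorem 4.5, suppose that $x^k$ converges to a stationary point $x^*$ at which $G$ is semismooth, that $\operatorname{dist}(B_k,\partial G(x^k))\to0$, and that (5.2) holds. Then $\tau_k=1$ for all large $k$, and $\|x^{k+1}-x^*\|=o(\|x^k-x^*\|)$.*

*Proof.* Put $u_k:=x^k-x^*$ and $z^k:=p^k+d^k=x^k-B_k^{-1}G_k$. Since $G(x^*)=0$, Lipschitz continuity and (5.2) give $\|G_k\|=O(\|u_k\|)$. Then (5.1), (5.2) and the distance hypothesis give $G_k=B_ku_k+o(\|u_k\|)$. Multiplying by the bounded matrices $B_k^{-1}$, we find

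$$z^k-x^*=u_k-B_k^{-1}G_k=o(\|u_k\|).\tag{5.3}$$

In particular, $\|u_k\|=O(\|G_k\|)$.

As $z^k\to x^*\in\operatorname{int}\Gamma$, the second condition in (3.3) holds for all large $k$. Infinitely many indices are accepted, since otherwise $\beta_k$ would eventually be a positive constant while $G_k\to0$. If a large $k$ is accepted, then $x^{k+1}=z^k$ and $\beta_{k+1}=\|G_k\|$, so

$$\|G_{k+1}\|=O(\|z^k-x^*\|)=o(\|u_k\|)=o(\beta_{k+1}).$$

Thus $k+1$ is accepted too. By induction, all large $k$ are accepted, and (5.3) is the asserted rate. □

**Remark 5.3.** By (4.2), every serious step satisfies

$$\zeta_k\ge(1-m_1)\,\mu R^{-2}\,\|G_k\|^2>0 .$$

Once the parameters are constant, $\zeta_k=o(\|G_k\|^2)$ is therefore impossible. So [14, Theorem 5.5], exactly as printed and without Assumption 4.2, is true but vacuous. This inequality does not exclude (5.2). We do not claim that the descent test of Algorithm 1 enforces (5.2).

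## 6 An Example

We show that a threshold for $\Gamma$ is not sufficient in Theorem 4.5 when null steps leave $\Gamma$.

Take $n=1$, $\bar x^0=0$, $M_0=\Theta=2$, $\rho_0=1$, $m_1=\frac12$, $m_2=\frac14$ and $c=\frac45$, and keep all cuts. Start from a smooth $f$ that equals $3$ outside $V=(-1,8.5)$ and has the following data.

| $w$ | $0$ | $2$ | $4$ | $5$ | $8$ |
|---|---|---|---|---|---|
| $f(w)$ | $0$ | $-7$ | $-13$ | $-16$ | $1$ |
| $f'(w)$ | $-4$ | $-3$ | any | any | $-3$ |

Assumption 2.1 holds, and $\bar\eta=\sup_V|f''|$ is a threshold for $\Gamma$. We shall prescribe $f'$ at some isolated points beyond $8.6$, keeping the value $3$ at each. This is done by adding smooth perturbations with disjoint supports in $(8.6,\infty)$ and amplitudes below $1$ that tend to zero. It affects neither Assumption 2.1 nor $\bar\eta$.

The first serious step has $p^0=4$, $B_0=2$ and $x^1=2$. The second has $p^1=5$ and $B_1=\frac12$, and it is accepted with $x^2=8$. Note that $f(x^2)>f(\bar x^0)$. From now on, a candidate with value $3$ causes a null step and no restart.

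The next candidate is $11$. Prescribe $f'(11)=-N$, so that Step 5 sets $\eta=\frac49(2+3N)$. Choose $N$ so large that $\eta\ge\max\{4,\bar\eta\}$.

Write $w=8+u$ and add $\frac\eta2u^2$ to every cut, which turns it into a line. The cut at the center becomes $1-3u$, and it dominates the cuts at $0$ and $2$ for $u\ge0$. The cut at $11$ becomes an increasing line that crosses $1-3u$ at

$$u_1=\frac{27\eta}{44+27\eta}\in\left(\tfrac23,1\right).$$

As long as all further lines are increasing and cross $1-3u$ in $[0,1)$, the solution of (3.2) is the leftmost crossing.

The line generated at the candidate $8+u_j$ passes through $(u_j,\,3+\frac\eta2u_j^2)$, and its slope is at our disposal. We can make it cross $1-3u$ at any $u_{j+1}\in[0,u_j)$. It is then increasing and at most $1$ at $u=0$, so $\eta$ does not change. Consider two choices.

**(a)** Take $u_2=0$. Then $f$ is smooth on $\mathbb R$, and the algorithm stops at $8$, although $f'(8)=-3$.

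**(b)** Take $u_{j+1}=\frac12(u_j+\frac23)$ for all $j$. Then $f$ is continuous, and there are infinitely many null steps. The candidates converge to $8+\frac23$, and the last center $8$ is not stationary.

Case (b) satisfies all the printed hypotheses of [14, Theorem 4.6] and violates its conclusion. Case (a) shows that, even for smooth $f$, the stopping test is reliable only if the threshold accounts for bundle points outside $\Gamma$.

## 7 Conclusions

Under the hypotheses of Theorem 4.5, global convergence of the method of [14] follows from the aggregate identity (4.1) and uniform continuity. Under those of Theorem 5.2, the single estimate (5.3) gives both the unit steps and the superlinear rate. The threshold has to be valid at the points that generate cuts, and the local accuracy condition has to be one such as (5.2), because the predicted decrease is never $o(\|G_k\|^2)$.

## References

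[1] F. Atenas, C. Sagastizábal, P.J.S. Silva and M. Solodov, A unified analysis of descent sequences in weakly convex optimization, including convergence rates for bundle methods, *SIAM J. Optim.* 33 (2023) 89–115.

[2] X. Chen and M. Fukushima, Proximal quasi-Newton methods for nondifferentiable convex optimization, *Math. Program.* 85 (1999) 313–334.

[3] R. Correa and C. Lemaréchal, Convergence of some algorithms for convex minimization, *Math. Program.* 62 (1993) 261–275.

[4] D. Davis and D. Drusvyatskiy, Stochastic model-based minimization of weakly convex functions, *SIAM J. Optim.* 29 (2019) 207–239.

[5] J.E. Dennis and J.J. Moré, A characterization of superlinear convergence and its application to quasi-Newton methods, *Math. Comp.* 28 (1974) 549–560.

[6] W. Hare and C. Sagastizábal, Computing proximal points of nonconvex functions, *Math. Program.* 116 (2009) 221–258.

[7] W. Hare and C. Sagastizábal, A redistributed proximal bundle method for nonconvex optimization, *SIAM J. Optim.* 20 (2010) 2442–2473.

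[8] W. Hare, C. Sagastizábal and M. Solodov, A proximal bundle method for nonsmooth nonconvex functions with inexact information, *Comput. Optim. Appl.* 63 (2016) 1–28.

[9] K.C. Kiwiel, *Methods of Descent for Nondifferentiable Optimization*, Lecture Notes in Mathematics 1133, Springer, Berlin, 1985.

[10] J. Liang, R.D.C. Monteiro and H. Zhang, Proximal bundle methods for hybrid weakly convex composite optimization problems, arXiv:2303.14896.

[11] F.-Y. Liao and Y. Zheng, A proximal descent method for minimizing weakly convex optimization, arXiv:2509.02804.

[12] L. Qi and J. Sun, A nonsmooth version of Newton's method, *Math. Program.* 58 (1993) 353–367.

[13] R.T. Rockafellar and R.J-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[14] C. Tang, H. Chen, J. Jian and S. Liu, A bundle-type quasi-Newton method for nonconvex nonsmooth optimization, *Pac. J. Optim.* 18 (2022) 367–393.
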